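# Approximation Dichotomy for Weighted Clustering and Min-CSPs via Containers

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdiukhin, Chatziafratis, Makarychev, and Yaroslavtsev gave a polynomial-time approximation scheme (PTAS) for minimizing $\sum_{i,j}A_{ij}\sum_{u\in C_i,v\in C_j}w_{uv}$ over partitions into a fixed number of clusters, provided that $w$ is a metric. We identify the property of metrics that makes this possible. Take any class of non-negative weight matrices that is closed under selecting and rescaling rows and columns, and under limits. If the class misses one identity matrix, then all these clustering problems have a PTAS. Otherwise, one of them is NP-hard to approximate within any factor.

We prove a corresponding dichotomy for minimization constraint satisfaction problems of every arity, where the only obstructions are sunflowers. The main tool is a weighted container theorem. In the absence of sunflowers, one can list polynomially many rank-one upper bounds on the cost, such that for every solution one of them is tight up to a constant factor.

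As consequences, we obtain PTAS's for low-rank weights, products of metrics, and simplex volumes, and a quasi-polynomial scheme for quadratic assignment between two arbitrary metrics. We also answer both open questions of Avdiukhin et al. Sums of metric objectives have a PTAS. Prescribed cluster sizes can be handled in time $n^{O(\log n)}$, which is essentially optimal under the Exponential Time Hypothesis.

## 1 Introduction

In *Weighted Clustering*, the input is a set $V$ of $n$ points, a non-negative $n\times n$ matrix $w$, and a symmetric non-negative $k\times k$ matrix $\mathbf A$. We look for a partition $C_1,\dots,C_k$ of $V$ that minimizes

$$\mathrm{cost}(C_1,\dots,C_k)=\sum_{i=1}^k\sum_{j=1}^kA_{ij}\sum_{\substack{u\in C_i,\ v\in C_j\\ u\ne v}}w_{uv}.\qquad(\star)$$

For general $w$, deciding whether the optimum is zero includes graph coloring, so no approximation is possible. When $w$ is a metric, Avdiukhin, Chatziafratis, Makarychev, and Yaroslavtsev [2024] give a PTAS for every fixed $k$ and every $\mathbf A$. We locate the boundary between these two behaviors.

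We work with general minimization constraint satisfaction problems (Min-CSPs). A *cost function* of arity $r\ge2$ on a finite set $X$ is a symmetric map $c\colon X^r\to\mathbb Q_{\ge0}$ that vanishes whenever two arguments coincide. An instance consists of $c$ and a partition of $X$ into *lists* $X_1,\dots,X_n$ of size at most $k$. The list $X_u$ holds the possible values of variable $u$. A solution $S$ contains one element from each list, and

$$\mathrm{cost}(S)=\sum_{\mathbf x\in S^r}c(\mathbf x).$$

We write $N=|X|$, we write $L\ge N$ for the bit length of the input, and $\mathrm{OPT}$ for the optimal cost. Objective $(\star)$ is the case $X=V\times[k]$ with

$$c\big((u,i),(v,j)\big)=\mathbb 1\{u\ne v\}\,A_{ij}\,(w_{uv}+w_{vu})/2.\tag{1}$$

Our results apply to the following problems, among others.

**Sums of Objectives.** Data with several attributes carry several metrics, and each may come with its own matrix $\mathbf A$. Avdiukhin et al. ask about minimizing the sum of the resulting objectives. We give a PTAS for any number of summands.

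**Low-Rank and Product Weights.** Weights such as $|\langle x_u,x_v\rangle|$ in fixed dimension, or products of two metrics, satisfy no relaxed triangle inequality. We give a PTAS for both, and for every non-negative matrix of bounded rank.

**Higher-Order Clustering.** To group points near lines or planes, one charges tuples of points rather than pairs [Agarwal et al., 2005]. A natural charge is the volume of the simplex that the tuple spans. We give a PTAS in arbitrary ambient dimension.

**Prescribed Cluster Sizes.** The other question of Avdiukhin et al. concerns cardinality constraints. We show that they raise the complexity of metric clustering to quasi-polynomial, and no further.

**Quadratic Assignment.** With $k=n$ and clusters of size one, $(\star)$ is the minimum Quadratic Assignment Problem. When $w$ and $\mathbf A$ are arbitrary metrics, we give a polynomial-time constant-factor approximation and a quasi-polynomial-time approximation scheme (QPTAS).

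## 2 Previous Work and Our Results

Approximation schemes for metric minimization were first found one problem at a time: Min-Uncut [Indyk, 1999], Min-$k$-Sum [de la Vega et al., 2003], and bisection [de la Vega et al., 2004]. Avdiukhin et al. [2024] handle all matrices $\mathbf A$ using the Sherali–Adams hierarchy. For Min-$k$-Sum, Karthik et al. [2026] recently reduced the running time to almost linear in $n$. All of these arguments rely on the triangle inequality.

**Classifications of CSPs.** For maximization, PTAS's are known under broad structural conditions [Arora et al., 1999, de la Vega et al., 2005, Yoshida and Zhou, 2014, Romero et al., 2021]. For minimization, known schemes cover fragile constraints on dense instances [Karpinski and Schudy, 2009] and diagonalisable constraints on Baker classes of graphs [Mezei et al., 2023]. Chae et al. [2026] classify symmetric predicates on complete instances. Our classes restrict the whole table of costs between variable–value pairs, as in the study of exact algorithms by Cooper and Živný [2011]. We know of no earlier approximation dichotomy for such classes.

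**Containers.** Graphs without large induced matchings have polynomially many maximal independent sets [Balas and Yu, 1989]. The container method covers all independent sets by a few sets, each determined by a small fingerprint [Balogh et al., 2015, Saxton and Thomason, 2015]. Our structure theorem is a weighted relative of these results. For $r=2$, the logarithms of our minimal upper bounds form the analogue for $\log c$ of the tight span of Dress [1984]. Our hypothesis resembles his dimension condition, its coarse version by Jørgensen and Lang [2022], and bounded tropical rank [Develin et al., 2005].

**Quadratic Assignment.** The problem has no constant-factor approximation when only one matrix is a metric [Queyranne, 1986], although special flow patterns can be approximated [Hassin et al., 2009]. Arora et al. [2002] and Dahan et al. [2026] give schemes with additive error. Multiplicative schemes for low-rank objectives, such as that of Mittal and Schulz [2013], require the linear factors to be positive. We only require the costs to be non-negative.

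### 2.1 Main Result

We ask:

*Which weights, other than metrics, make every objective $(\star)$ approximable?*

A *copy* of a matrix $w$ is a matrix with entries $\alpha_u\beta_v\,w_{\varphi(u)\psi(v)}$, where $\varphi,\psi$ are arbitrary maps and $\alpha_u,\beta_v>0$. That is, we select rows and columns, with repetitions allowed, and rescale them. A class of non-negative rational matrices is *closed* if it contains every rational limit of copies of its members. The *closure* of a class consists of all such limits, and it is closed.

**Theorem 2.1.** *Let $\mathcal W$ be a closed class of matrices.*

1. *If $\mathcal W$ misses some identity matrix, then for every fixed $k$, objective $(\star)$ with $w\in\mathcal W$ and arbitrary $\mathbf A$ has a PTAS. So does the sum of any fixed number of such objectives.*
2. *Otherwise, it is NP-hard to decide whether $\mathrm{OPT}=0$, already for $\mathbf A=I_3$.*

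The closure of the class of metrics misses $I_3$ (Appendix D). This fact alone implies the theorem of Avdiukhin et al.

For general arity, a *copy* of $c\colon X^r\to\mathbb R_{\ge0}$ on a set $Y$ is a function

$$c'(y_1,\dots,y_r)=c\big(\varphi(y_1),\dots,\varphi(y_r)\big)\prod_{a=1}^r\sigma(y_a),$$

where $\varphi\colon Y\to X$ is any map and the *scales* $\sigma(y)$ are positive reals. Closed classes and closures are defined as before. We view cost functions as weighted $r$-uniform hypergraphs.

For $2\le s\le r$, the *sunflower* $F_{s,t}$ has a core of $r-s$ vertices and $t$ disjoint petals of $s$ vertices each. The union of the core with a petal has cost $1$, and all other $r$-sets have cost $0$. For $r=2$, sunflowers are perfect matchings. A class is *sunflower-free* if, for every $s\in\{2,\dots,r\}$, its closure misses some $F_{s,t}$.

**Theorem 2.2.** *Let $\mathcal C$ be a closed class of cost functions of arity $r$, and consider Min-CSP instances with $c\in\mathcal C$.*

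1. *If $\mathcal C$ is sunflower-free, there is a PTAS for every fixed $k$. When $k$ is part of the input, there is a QPTAS and a polynomial-time constant-factor approximation.*
2. *Otherwise, it is NP-hard to decide whether $\mathrm{OPT}=0$, already for $k=3$.*

Thus, assuming $\mathrm P\ne\mathrm{NP}$, any finite approximation ratio for $k=3$ on a closed class implies a PTAS for every fixed $k$. The algorithms apply to all sunflower-free classes. Closedness is needed only for hardness.

**Our Techniques.** Additive approximations are useless when the optimum is tiny compared with the total weight. We show that for sunflower-free costs, every solution becomes dense after a suitable rescaling of the elements. This follows from convex duality: if no rescaling works, then sampling the dual solution produces a large, nearly induced matching.

The rescaling depends on the unknown solution. However, we prove that it is determined, up to a constant factor, by its values on constantly many elements. We can therefore try all rescalings. Once the right one is known, a pruning step and an additive approximation finish the job.

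## 3 Applications to Clustering and Assignment

The following condition is easy to check and implies that a class is sunflower-free. A real tensor has rank at most $\rho$ if it is a sum of $\rho$ products $f_1(x_1)\cdots f_r(x_r)$.

**Definition 3.1.** A class of functions $f\colon X^r\to\mathbb R_{\ge0}$ has *local rank* at most $\rho$ if for every $m$ there is a $D$ with the following property. For every member $f$ and every $Y\subseteq X$ with $|Y|\le m$, some real tensor $\tau$ of rank at most $\rho$ satisfies $f/D\le|\tau|\le Df$ on $Y^r$.

**Theorem 3.2.** *Every class of cost functions of bounded local rank is sunflower-free. Bounded local rank is preserved by sums, products, and copies. The following classes have it:*

1. *absolute values of tensors of bounded rank, including all non-negative functions on a set of bounded size;*
2. *the functions $d(x_a,x_b)^p$, where $d$ is a pseudometric and $p>0$ is fixed;*
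3. *the volume of the simplex spanned by $r$ points in a Euclidean space of any dimension.*

The proof is in Appendix D. We apply it to the cost function

$$A(i_1,\dots,i_r)\,w(u_1,\dots,u_r)\prod_{a<b}\mathbb 1\{u_a\ne u_b\}$$

on $V\times[k]$, where $A$ and $w$ are symmetric. Each indicator is a pseudometric. Hence, for fixed $k$, we get a PTAS for every $A$ and every $w$ built from the examples above by a bounded number of sums and products. If $A$ is also built in this way, we get a QPTAS for unbounded $k$. In both cases, each point may be restricted to its own list of clusters.

For a sum of arbitrarily many metric objectives, the cost of the pair $(u,i),(v,j)$ is $\sum_qA^q_{ij}d^q_{uv}$. For each $(i,j)$ this is a pseudometric in $(u,v)$. The cost is therefore a sum of $k^2$ functions of local rank two, and there is a PTAS.

The container theorem also handles global constraints (Appendix E).

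**Theorem 3.3.**

1. *Fix $k$ and a sunflower-free class of pairwise costs on sets $V\times[k]$. With all cluster sizes prescribed, a $(1+\varepsilon)$-approximation can be found in time $L^{O(1)}n^{O(\varepsilon^{-2}\log n)}$.*
2. *Under the Exponential Time Hypothesis (ETH), this task requires time $n^{\tilde\Omega(\log n)}$ for some $\varepsilon>0$, even for $(\star)$ with $k=2$ and a metric $w$.*
3. *Minimum Quadratic Assignment between two metrics has a polynomial-time constant-factor approximation and a randomized QPTAS. The same holds for two symmetric matrices of bounded local rank with polynomially bounded integer entries.*

Sizes can be enumerated, so part 1 also covers balance constraints and sparsest-cut ratios.

## 4 Tame Costs and Containers

Our algorithms use a quantitative form of sunflower-freeness. In the set $[t]\times[r]$, we call the sets $\{i\}\times[r]$ *groups*. An $r$-set is *rainbow* if it meets $r$ different groups.

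**Definition 4.1.** Let $t\ge r$, and let $\delta\in(0,1]$ be rational. A symmetric function $c\colon X^r\to\mathbb R_{\ge0}$ is *$(t,\delta)$-tame* if every copy of $c$ on $[t]\times[r]$ in which all groups have value at least $1$ has a rainbow set of value at least $\delta$. A class is *tame* if one pair $(t,\delta)$ works for all its members.

Here $c$ need not vanish on repeated arguments. We use three elementary facts.

* Copies of a $(t,\delta)$-tame function are $(t,\delta)$-tame. In particular, if all groups have value at least $\gamma$, then some rainbow set has value at least $\delta\gamma$.
* The maximum of $q$ functions that are $(t,\delta)$-tame is $(qt,\delta)$-tame, and their sum is $(qt,\delta/q)$-tame. Indeed, among $qt$ groups there are $t$ on which the same function is largest.
* Constant functions are $(r,1)$-tame. Indeed, $r$ groups can be repartitioned into $r$ rainbow sets with the same product of values.

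**Theorem 4.2.** *A class of cost functions is sunflower-free if and only if it is tame. Moreover, if a closed class $\mathcal W$ misses an identity matrix, then for fixed $k$ the cost functions (1) with $w\in\mathcal W$ form a tame class.*

We prove this in Appendix B.

### 4.1 Making Every Solution Dense

A *majorant* of $c$ is a function $h\colon X\to\mathbb R_{>0}$ such that

$$c(x_1,\dots,x_r)\le h(x_1)\cdots h(x_r)\quad\text{for all }\mathbf x\in X^r.$$

Write $h(S)=\sum_{x\in S}h(x)$. Every majorant satisfies $\mathrm{cost}(S)\le h(S)^r$ for all $S$. Our main structural result reverses this inequality.

**Theorem 4.3 (Containers).** *For all $r,t,\delta$ there is a constant $\Lambda\ge1$ with the following property. Given a $(t,\delta)$-tame cost function $c$, one can compute in time $L^{O(rt)}$ a family $\mathcal H$ of majorants of $c$ such that every $S\subseteq X$ has some $h\in\mathcal H$ with*

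$$h(S)^r\le\Lambda\max\{\mathrm{cost}(S),1\}.$$

The $1$ on the right is harmless, because we may multiply $c$ by a large number. The proof is in Appendix A.

For example, if $c$ is a metric $d$, then $h(u)=(d_{uo}+R)/\sqrt R$ is a majorant for every center $o$ and radius $R>0$. Taking the best center in $S$ and its average distance to $S$ gives $h(S)^2\le4\,\mathrm{cost}(S)$. Thus Theorem 4.3 replaces the guessing of cluster centers, and it applies to costs that have no geometry.

**Corollary 4.4.** *Let $c$ be a $(t,\delta)$-tame cost function. Suppose that positive linear functions can be minimized over a family $\mathcal F\subseteq2^X$ within a factor $\alpha$ in polynomial time. Then $\mathrm{cost}$ can be minimized over $\mathcal F$ within a factor $\Lambda\alpha^r$ in polynomial time.*

*Proof.* Scale $c$ so that its nonzero values exceed $\Lambda\alpha^r$. Approximately minimize every $h\in\mathcal H$ over $\mathcal F$, and return the cheapest set found. Its cost is at most $\Lambda\alpha^r\max\{\mathrm{OPT},1\}$. If $\mathrm{OPT}=0$, this forces the cost to be zero. $\square$

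## 5 Main Algorithm

We scale $c$ so that its nonzero values are at least $1$, and we assume $k\ge2$ and $0<\varepsilon<1$. The parameters are

$$\theta=\frac{\varepsilon}{4r\Lambda},\qquad\zeta=\frac{\varepsilon\theta^r}{4\Lambda},\qquad T=\Big\lceil\frac{4r^2}{\zeta}\Big\rceil,\qquad m=\Big\lceil\frac{8r^2\ln(2k)}{\zeta^2}\Big\rceil.$$

We write $u(x)$ for the variable whose list contains $x$.

**Algorithm 1.** Compute $\mathcal H$. Run the following steps for every $h\in\mathcal H$, and return the cheapest solution found.

*Stage I: pruning.*

1. Let $b_u=\min_{x\in X_u}h(x)$ and $b=\sum_ub_u$.
2. Let $Y_u=\{x\in X_u:h(x)\le b_u/\theta\}$ and $Y=\bigcup_uY_u$.
3. For $\mathbf x\in Y^r$, let $f(\mathbf x)=\theta^rc(\mathbf x)/\prod_ab_{u(x_a)}$.

*Stage II: solving the dense instance.*

4. Sample $(r-1)Tm$ variables independently, choosing $u$ with probability $b_u/b$.
5. Try every way of choosing an element of $Y_u$ for each sample $u$. Each way gives tuples $\mathbf a^{j,i}\in Y^{r-1}$ for $j\in[T]$ and $i\in[m]$. For each way:
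   * Let $g^j$ be the indicator vector of a solution that picks from every $Y_u$ an element $x$ minimizing $\sum_if(x,\mathbf a^{j,i})$.
   * Round $z=\frac1T\sum_jg^j$ to a solution by the method of conditional expectations.

**Stage I.** A majorant can give very different weights to elements of the same list. Suppose that the optimum uses an element much heavier than the lightest element of its list. Switching to the lightest element then costs little. After pruning, each variable has essentially one weight, and $f$ takes values in $[0,1]$.

**Stage II.** For the right $h$, an additive approximation of $f$ is a multiplicative approximation of $c$. We obtain it by a variant of the hybrid sampling argument for dense problems [Goldreich et al., 1998, Mathieu and Schudy, 2008, Yaroslavtsev, 2014].

**Theorem 5.1.** *Fix $r,t,\delta$. On $(t,\delta)$-tame instances, Algorithm 1 finds a $(1+\varepsilon)$-approximation with probability at least $1/2$ in time*

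$$L^{O(rt)}\cdot k^{O(\varepsilon^{-3r-3}\log k)}.$$

*Trying all samples gives a deterministic algorithm with running time $L^{O(rt)}N^{O(\varepsilon^{-3r-3}\log k)}$.*

The proof is in Appendix C. Together with Theorem 4.2, Corollary 4.4, and the fact that sums preserve tameness, it proves the first parts of Theorems 2.1 and 2.2.

## 6 Hardness

*Proof of Theorem 2.1, part 2.* We use arc colorings, as in Poljak and Rödl [1981]. Given a graph $G$, let $V$ consist of both orientations of every edge. Set $w_{(a,b),(a',b')}=\mathbb 1\{b=a'\}$. This is a copy of an identity matrix, so $w\in\mathcal W$. For $\mathbf A=I_3$, a partition has cost zero exactly when consecutive arcs always receive different colors.

If $G$ is 3-colorable, give every arc the color of its tail. This has cost zero. Conversely, take a partition of cost zero, and let $P(a)\subseteq[3]$ be the set of colors on arcs leaving $a$. The color of $(a,b)$ lies in $P(a)\setminus P(b)$, so adjacent vertices have incomparable sets. The subsets of $[3]$ can be partitioned into three chains. Coloring $a$ by the chain of $P(a)$ gives a proper 3-coloring of $G$. $\square$

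*Proof of Theorem 2.2, part 2.* For some $s$, the class contains every $F_{s,t}$. Take a 3-CNF formula with $t$ variables. In petal $i$, let two vertices stand for the two literals of variable $i$. Every other vertex of $F_{s,t}$ gets a singleton list. Every clause gets a list of new elements, mapped to its literals.

With unit scales, this defines a copy of $F_{s,t}$. A solution has cost zero exactly when it selects no two complementary literals. Such a solution exists if and only if the formula is satisfiable. $\square$

The exponent in Theorem 5.1 must grow linearly with $t$, and the dependence on $k$ cannot be polynomial.

**Proposition 6.1.** *Assume ETH, and let $r=2$.*

1. *For $k=4$ and $(t,1)$-tame costs, no constant-factor approximation runs in time $g(t)L^{o(t)}$ for a computable $g$.*
2. *When $k$ is part of the input, there is no PTAS even if $c$ is a metric on $X$.*

*Proof.* (1) Under ETH, finding a $q$-clique in a graph on $[m]$ cannot be done in time $g(q)m^{o(q)}$ [Chen et al., 2006]. Our elements are statements about integers $v_1,\dots,v_q$. Create singleton lists for $v_j>0$ and for $v_j<m+1$. For all $j<j'$ and all equal or non-adjacent $p,p'\in[m]$, create the list

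$$\{v_j<p,\ \ v_j>p,\ \ v_{j'}<p',\ \ v_{j'}>p'\}.$$

Two statements $v_j>p$ and $v_j<p'$ about the same $j$ cost $N^{3(p-p'+2)}$. All other pairs cost zero.

This is a copy of $F_{2,q}$, and it is $(q+1,1)$-tame. Indeed, among $q+1$ groups of value at least $1$, two concern the same $j$, and exchanging their partners preserves the product of their values.

If there is a clique, choosing true statements gives cost at most $N^2$. Otherwise, every solution contains two statements that no integer satisfies together, and it costs at least $N^3$.

(2) Under ETH, the value of a two-prover game with independent uniform questions has no additive PTAS [Aaronson et al., 2014]. Duplicate questions so that each prover has $n/2$ of them, and let each question have the list of its answers. A pair of answers of different provers costs $2$ minus its payoff. All other pairs of distinct elements cost $1$. These costs lie in $[1,2]$, so they form a metric, and $\mathrm{OPT}=n(n-1)+\frac{n^2}{2}(1-\text{value})$. $\square$

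## 7 Conclusion

For closed classes of costs and a fixed domain size $k\ge3$, a Min-CSP either has a PTAS or has no finite approximation ratio, and sunflowers decide which. The constants in our algorithms are large, and we have not tried to optimize them.

Three questions remain. Is there a classification for classes that are not closed under rescaling? Does a constant level of the plain Sherali–Adams hierarchy achieve ratio $1+\varepsilon$ on every tame class for fixed $k$? Does quadratic assignment between two metrics have a PTAS?

## A Proof of Theorem 4.3

In the next two lemmas, $c\colon X^r\to\mathbb R_{>0}$ is symmetric, $(t,\delta)$-tame, and positive on all tuples, including those with repeated entries. A tuple $\mathbf x$ is *tight* for a majorant $h$ if $c(\mathbf x)=\prod_ah(x_a)$. A majorant is *minimal* if every element occurs in a tight tuple.

**Lemma A.1 (Density).** *For every non-empty $S\subseteq X$, there is a minimal majorant $h$ with*

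$$h(S)^r\le\frac{(rt)^r}{\delta}\sum_{\mathbf x\in S^r}c(\mathbf x).$$

*Proof.* Among the majorants of the restriction of $c$ to $S$, choose one that minimizes $h(S)$. The minimum is attained, because every majorant satisfies $h(x)^r\ge c(x,\dots,x)>0$.

In the variables $\log h(y)$, the objective is smooth and the constraints are linear. The Karush–Kuhn–Tucker conditions give multipliers $\mu(\mathbf x)\ge0$, supported on tight tuples, such that

$$h(y)=\sum_{\mathbf x\in S^r}\mu(\mathbf x)\,|\{a:x_a=y\}|\quad\text{for all }y\in S.$$

Average $\mu$ over permutations of the coordinates and normalize it. We obtain a probability distribution on tight tuples in which every coordinate equals $y$ with probability $h(y)/h(S)$.

Draw $t$ independent tuples from this distribution. Map the $i$-th group of $[t]\times[r]$ to the $i$-th tuple, and use the scales $1/h$. In this copy every group has value $1$, so some rainbow set has value at least $\delta$.

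The members of a rainbow set come from independent tuples. Hence each rainbow set has expected value

$$\sum_{\mathbf x\in S^r}\Big(\prod_a\frac{h(x_a)}{h(S)}\Big)\frac{c(\mathbf x)}{\prod_ah(x_a)}=\frac{1}{h(S)^r}\sum_{\mathbf x\in S^r}c(\mathbf x).$$

There are at most $(rt)^r$ rainbow sets, and the inequality follows.

Extend $h$ to a majorant on $X$ by using sufficiently large values outside $S$. Then lower its values one at a time, each as far as possible. Tight tuples stay tight, so the result is minimal. The value $h(S)$ does not increase. $\square$

**Lemma A.2 (Fingerprints).** *There is a constant $K=K(r,t,\delta)$ such that for every minimal majorant $h$, some set $M\subseteq X$ with $|M|\le rt$ satisfies*

$$\frac{h(x)}{K}\le\max_{\mathbf a\in M^{r-1}}\frac{c(x,\mathbf a)}{h(a_1)\cdots h(a_{r-1})}\le h(x)\quad\text{for all }x\in X.$$

*Proof.* The right inequality holds for every majorant. For the left one, define

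$$\alpha_1=1,\qquad\alpha_j=\frac2\delta\,\alpha_{j-1}^{(r-1)^2},\qquad K=\alpha_t^r.$$

Passing to the copy with scales $1/h$, we may assume $h\equiv1$. Then $c\le1$, and every element occurs in a tuple of value $1$.

Start with $M=\emptyset$. In step $j$, look for an element $x_j$ such that $c(x_j,\mathbf a)<1/K$ for all $\mathbf a\in M^{r-1}$. If there is none, stop. Otherwise, choose a tuple $(x_j,y_{j,2},\dots,y_{j,r})$ of value $1$ and add its entries to $M$. It suffices to show that $t$ tuples cannot be added.

Suppose that they are. Use them as the groups of a copy, giving $x_j$ the scale $\alpha_j^{r-1}$ and each $y_{j,a}$ the scale $1/\alpha_j$. Every group has value $1$.

Take a rainbow set, and let $j\ge2$ be the last group that it meets. Its other $r-1$ members entered $M$ before step $j$. The product of their scales is at most $\alpha_{j-1}^{(r-1)^2}=\delta\alpha_j/2$. There are two cases.

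* If its member in group $j$ is some $y_{j,a}$, then its value is at most $\alpha_j^{-1}\cdot\delta\alpha_j/2=\delta/2$.
* If its member in group $j$ is $x_j$, then its value is at most $K^{-1}\alpha_j^{r-1}\cdot\delta\alpha_j/2\le\delta/2$.

So no rainbow set has value at least $\delta$, contradicting tameness. $\square$

*Proof of Theorem 4.3.* The function $c^+=\max\{c,N^{-r}\}$ is positive and $(2t,\delta)$-tame. Let $c_{\max}$ be its largest value, and let $K=K(r,2t,\delta)$.

A minimal majorant $h$ of $c^+$ satisfies $h\ge1/N$, because $h(x)^r\ge c^+(x,\dots,x)$. It also satisfies $h\le c_{\max}N^{r-1}$, because every element occurs in a tight tuple.

Enumerate all non-empty sets $M\subseteq X$ with $|M|\le2rt$. For each, enumerate all maps $g$ from $M$ to the powers of two in $[1/N,\,2c_{\max}N^{r-1}]$. Define

$$\hat h(x)=2^{r-1}K\max_{\mathbf a\in M^{r-1}}\frac{c^+(x,\mathbf a)}{g(a_1)\cdots g(a_{r-1})},\tag{2}$$

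and put $\hat h$ in $\mathcal H$ if it is a majorant of $c$. This takes time $L^{O(rt)}$.

Given a non-empty $S$, apply Lemma A.1 to $c^+$ to obtain $h$, and Lemma A.2 to obtain $M$. For the map $g$ with $h\le g<2h$ on $M$, we have $h\le\hat h\le2^{r-1}Kh$. Hence $\hat h\in\mathcal H$, and

$$\hat h(S)^r\le(2^{r-1}K)^r\,\frac{(2rt)^r}{\delta}\,\big(\mathrm{cost}(S)+1\big).$$

We may take $\Lambda=2(2^rKrt)^r/\delta$. $\square$

## B Proof of Theorem 4.2

**Tame classes are sunflower-free.** Copies and limits of $(t,\delta)$-tame functions are $(t,\delta)$-tame. However, $F_{s,t}$ is not. To see this, map group $i$ onto the union of the core and petal $i$. A rainbow set contains at most one vertex from each petal, so its value is zero.

**Classes that are not tame contain sunflowers in their closure.** Failure of tameness controls only the rainbow sets. We must also remove the cost of sets that meet several groups without being rainbow.

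Suppose that $\mathcal C$ is not tame. For $2\le p\le r$, let $\mathcal C_p$ be the class of *links* $c(\mathbf z,\cdot)$ of arity $p$, where $c\in\mathcal C$ and $\mathbf z\in X^{r-p}$. Let $s\ge2$ be smallest such that $\mathcal C_s$ is not tame. Choose $(t_0,\delta_0)$ such that all members of all $\mathcal C_p$ with $2\le p<s$ are $(t_0,\delta_0)$-tame.

**Claim B.1.** *Let $2\le q\le s$, $t\ge s$, and $\gamma>0$. Some member of $\mathcal C_s$ has a copy on $[t]\times[s]$ in which every group has value $1$ and every $s$-set meeting at least $q$ groups has value at most $\gamma$.*

*Proof.* We use downward induction on $q$. For $q=s$, the claim follows from the failure of tameness, after lowering scales so that all groups have value exactly $1$.

Let $q<s$. Apply the claim for $q+1$, with a large number $t'$ of groups and the threshold $\gamma\delta_0$. Call a set of $q$ groups *bad* if some $s$-set meeting exactly these groups has value greater than $\gamma$.

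Since $2\le q<s$, such an $s$-set can be written as $U\cup P$. Here $P$ is its intersection with one group, $p=|P|$ satisfies $2\le p<s$, and $U$ meets $q-1$ other groups.

For a fixed $U$, fewer than $t_0$ groups can supply such a $P$. Indeed, the link of our copy at $U$ is a copy of a member of $\mathcal C_p$. If $t_0$ groups supplied sets $P$, tameness would give a $p$-set $R$, with members in $p$ different groups among these, such that $U\cup R$ has value greater than $\gamma\delta_0$. But $U\cup R$ meets $q-1+p\ge q+1$ groups, a contradiction.

There are $O(t'^{\,q-1})$ choices of $U$, and hence $O(t'^{\,q-1})$ bad sets. A random collection of $t$ groups contains a given bad set with probability at most $(t/t')^q$. For large $t'$, some collection contains no bad set. Restrict the copy to it. $\square$

Apply the claim with $q=2$ to obtain a copy of a link $c(\mathbf z,\cdot)$. Add $r-s$ core vertices, map them to $\mathbf z$, and give each the scale $\lambda^s$. Divide all the old scales by $\lambda^{r-s}$. This is a copy of $c$.

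The value of an $r$-set with $j$ core vertices is proportional to $\lambda^{r(j-(r-s))}$. So sets containing the whole core keep their values from the claim, and all other values tend to zero as $\lambda\to\infty$. Letting $\gamma\to0$ shows that $F_{s,t}$ is a limit of copies of members of $\mathcal C$. This holds for all $t\ge s$, and for smaller $t$ by restriction.

**Matrices.** Suppose that $I_t\notin\mathcal W$, where we may assume $t\ge2$. Since $\mathcal W$ is closed, there is a $\delta>0$ such that every $t\times t$ copy of a member with unit diagonal has an off-diagonal entry at least $\delta$. By scaling, the same holds when the diagonal entries are at least $1$. We show that (1) is $(4k^2t,\delta/2)$-tame.

Take $4k^2t$ groups of value at least $1$. Order group $a$ as $(u_a,i_a),(v_a,j_a)$, with scales $\alpha_a,\beta_a$, so that $\alpha_a\beta_aA_{i_aj_a}w_{u_av_a}\ge1$. At least $4t$ groups share the same label pair $(i,j)$.

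Since $u_a\ne v_a$, a uniformly random subset of $V$ contains $u_a$ and omits $v_a$ with probability $1/4$. We can therefore keep $t$ of these groups such that $u_a\ne v_b$ for all kept $a$ and $b$. The matrix $(A_{ij}\alpha_a\beta_bw_{u_av_b})_{a,b}$ has an off-diagonal entry at least $\delta$. The corresponding rainbow pair has value at least $\delta/2$. $\square$

## C Proof of Theorem 5.1

Let $S^*$ be an optimal solution. Fix $h\in\mathcal H$ such that $H=h(S^*)$ satisfies $H^r\le\Lambda\max\{\mathrm{OPT},1\}$. Note that $b\le H$.

**Lemma C.1.** *Some solution $S'\subseteq Y$ has $\mathrm{cost}(S')\le\mathrm{OPT}+r\theta H^r$.*

*Proof.* Replace each element of $S^*\setminus Y$ by the lightest element of its list. Let $R$ be the set of new elements. Then $h(R)\le\theta H$ and $h(S')\le H$. Tuples that avoid $R$ contribute at most $\mathrm{OPT}$. The other tuples contribute at most $r\,h(R)\,h(S')^{r-1}$. $\square$

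A *fractional solution* $z$ gives a probability distribution on each $Y_u$. It defines the distribution $\pi_z(x)=z_xb_{u(x)}/b$ on $Y$. Set

$$Q(z)=\sum_{\mathbf x}c(\mathbf x)\prod_az_{x_a},\qquad F(z)=\mathbb E_{\mathbf x\sim\pi_z^r}f(\mathbf x)=(\theta/b)^rQ(z).$$

Rounding the lists independently has expected cost at most $Q(z)$, because $c$ is non-negative and vanishes on repeated elements. So the rounding in Step 5 returns a solution of cost at most $Q(z)$.

**Lemma C.2.** *Let $z'$ be the indicator vector of $S'$. The smallest value of $F(z)$ over the vectors $z$ formed in Step 5 is at most $F(z')+\zeta$ in expectation.*

*Proof.* We describe a random choice of elements for the samples. The algorithm tries this choice among all the others. Define

$$z^j=\frac1T\sum_{l\le j}g^l+\Big(1-\frac jT\Big)z',$$

so that $z^0=z'$ and $z^T=z$. In round $j$, for each sampled variable $u$, draw its element from the distribution that $z^{j-1}$ gives to $Y_u$. Conditioned on the earlier rounds, the tuples $\mathbf a^{j,1},\dots,\mathbf a^{j,m}$ are independent with law $\pi_{z^{j-1}}^{r-1}$.

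Let $G(x)$ be the expectation of $f(x,\mathbf a)$ under this law, and let $\hat G(x)$ be its average over the $m$ tuples. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give, for every $u$,

$$\mathbb E\max_{x\in Y_u}|\hat G(x)-G(x)|\le\sqrt{\frac{\ln(2k)}{2m}}\le\frac{\zeta}{4r}.$$

Since $g^j$ minimizes $\hat G$ in each list, $\mathbb E\langle\pi_{g^j}-\pi_{z'},G\rangle\le\zeta/(2r)$.

Parametrize the segment from $z^{j-1}$ to $z^j$ by $[0,1]$. Along it, $\pi_z$ moves in the direction $\Delta=(\pi_{g^j}-\pi_{z'})/T$, and $\|\Delta\|_1\le2/T$. The first derivative of $F$ at the start is $r\langle\Delta,G\rangle$. The second derivative is everywhere at most $r^2\|\Delta\|_1^2$, since $0\le f\le1$. Therefore

$$\mathbb E\big[F(z^j)-F(z^{j-1})\big]\le\frac{\zeta}{2T}+\frac{2r^2}{T^2}\le\frac\zeta T.$$

Summing over $j$ proves the lemma. $\square$

By the two lemmas, the expected cost of the output is at most

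$$\mathrm{OPT}+r\theta H^r+\zeta(H/\theta)^r\le\mathrm{OPT}+\frac\varepsilon2\max\{\mathrm{OPT},1\}.$$

The excess over $\mathrm{OPT}$ is non-negative. By Markov's inequality, it is at most $\varepsilon\max\{\mathrm{OPT},1\}$ with probability at least $1/2$. Nonzero costs are at least $1$, so this is a $(1+\varepsilon)$-approximation even when $\mathrm{OPT}=0$. The running times follow from $Tm=O(\varepsilon^{-3r-3}\log k)$. $\square$

## D Proof of Theorem 3.2

**Operations.** Copies change neither the rank nor the distortion $D$. Under products, ranks and distortions multiply.

For a sum, let $\tau_1$ and $\tau_2$ approximate the summands on $Y^r$. Choose $\xi\in[1,2]$ at distance at least $1/(3m^r)$ from every ratio $-\tau_1(\mathbf x)/\tau_2(\mathbf x)$ with $\tau_2(\mathbf x)\ne0$. Then $\tau=\tau_1+\xi\tau_2$ satisfies

$$|\tau_2|\le3m^r|\tau|,\qquad|\tau_1|\le|\tau|+2|\tau_2|,\qquad|\tau|\le|\tau_1|+2|\tau_2|.$$

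So $|\tau|$ approximates the sum, and the ranks add.

**Metrics.** Item 1 of the theorem is immediate. For item 2, let $g(u)=\sum_{y\in Y}\xi_yd(u,y)$, with the $\xi_y$ independent and uniform in $[0,1/m]$. Then $|g(u)-g(v)|\le d(u,v)$.

The coefficient of $\xi_v$ in $g(u)-g(v)$ is $d(u,v)$. Hence $|g(u)-g(v)|<d(u,v)/(2m^3)$ has probability at most $1/m^2$. For some choice of the $\xi_y$, this happens for no pair. The matrix $g(u)-g(v)$ has rank at most two, so pseudometrics have local rank at most two. Finally, $d^p$ is a product of $\lceil p\rceil$ factors equal to the pseudometric $d^{p/\lceil p\rceil}$.

**Volumes.** Let $G$ be a matrix with $r-1$ rows and independent standard Gaussian entries. Let $\tau(\mathbf x)$ be the determinant with columns $(Gx_a,1)$. This tensor has rank at most $r!$.

By rotation invariance, $|\tau(\mathbf x)|$ equals the volume of the simplex times a positive random variable whose law depends only on $r$. For $D$ large in terms of $m$ and $r$, all of these at most $m^r$ variables lie in $[1/D,D]$ with positive probability.

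**No sunflowers.** Suppose that $F_{s,\rho+1}$ is a limit of copies of members of a class of local rank at most $\rho$. Each copy is approximated by a tensor $\tau$ of rank at most $\rho$, with the same $D$.

Form the matrix whose $(i,j)$ entry is $\tau$ evaluated at the first vertex of petal $i$, the remaining vertices of petal $j$, and the core. It has size $\rho+1$ and rank at most $\rho$. Its diagonal entries have absolute value at least $(1-o(1))/D$, and its other entries tend to zero. It is thus eventually nonsingular, a contradiction. $\square$

The same argument shows that the closure of a class of matrices of local rank at most $\rho$ misses $I_{\rho+1}$. In particular, the closure of the metrics misses $I_3$.

## E Proof of Theorem 3.3

Here $r=2$, and nonzero costs are at least $1$. We write $C$ for the matrix of $c$, so that $Q(z)=z^\top Cz$. The next lemma is the exhaustive sampling method of Arora et al. [1999, 2002], with samples weighted by $h$.

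**Lemma E.1.** *We are given a majorant $h$, numbers $H,\gamma>0$, and an explicit polytope $P\subseteq[0,1]^X$. Suppose that $P$ contains the indicator vector of an unknown set $S^*$ with $h(S^*)\le H$. By solving $N^{O(\gamma^{-2}\log N)}$ linear programs, we can find $z\in P$ with $\langle h,z\rangle\le H$ and $Q(z)\le\mathrm{cost}(S^*)+2\gamma H^2$.*

*Proof.* Draw $a_1,\dots,a_m$ independently. Each equals $y\in S^*$ with probability $h(y)/H$, and is a dummy otherwise. Set

$$G(x)=\frac1m\sum_i\frac{H\,c(x,a_i)}{h(a_i)},$$

where dummies contribute zero. Each summand lies in $[0,Hh(x)]$ and has mean $\sum_{y\in S^*}c(x,y)$. By Hoeffding's inequality, for some $m=O(\gamma^{-2}\log N)$ there is a sample for which every $G(x)$ is within $\gamma Hh(x)$ of its mean.

For every possible sample, minimize $\langle G,z\rangle$ subject to

$$z\in P,\qquad\langle h,z\rangle\le H,\qquad Cz\le G+\gamma Hh.$$

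Return the solution with the least $Q(z)$. For the good sample, $S^*$ is feasible, so

$$Q(z)\le\langle G,z\rangle+\gamma H^2\le\sum_{x\in S^*}G(x)+\gamma H^2\le\mathrm{cost}(S^*)+2\gamma H^2.\qquad\square$$

Below, $S^*$ is an optimal feasible solution, and $h\in\mathcal H$ is the majorant that Theorem 4.3 provides for it. To *guess* means to try all possibilities. We will always have $H^2=O(\Lambda)\max\{\mathrm{OPT},1\}$. It therefore suffices to reach cost $\mathrm{OPT}+O(\gamma H^2)$, with $\gamma$ a small multiple of $\varepsilon/\Lambda$.

### E.1 Prescribed Cluster Sizes

*Proof of part 1.* Guess a power of two $H$ with $h(S^*)\le H<2h(S^*)$. Call $x$ *heavy* if $h(x)>\gamma H/k$. Guess the at most $k/\gamma$ heavy elements of $S^*$. Let $P$ consist of the fractional assignments that have the prescribed sizes and agree with $S^*$ on all heavy elements. Obtain $z$ from Lemma E.1.

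We apply pipage rounding [Ageev and Sviridenko, 2004] with the potential

$$\Psi(z)=Q(z)+2\gamma H\sum_xh(x)\,z_x(1-z_x).$$

The fractional coordinates form a bipartite graph between points and clusters. All row and column sums are integers, so this graph contains a cycle unless it has no edges. A cycle has at most $2k$ edges, and none of them is heavy.

Let $\Delta$ alternate between $+1$ and $-1$ along the cycle. By the Cauchy–Schwarz inequality,

$$\Delta^\top C\Delta\le\Big(\sum_xh(x)|\Delta_x|\Big)^2\le2k\sum_xh(x)^2\Delta_x^2\le2\gamma H\sum_xh(x)\Delta_x^2.$$

Thus $\Psi$ is concave in the direction $\Delta$. Moving along $\Delta$ or $-\Delta$, we can make another coordinate integral without increasing $\Psi$ or changing the sizes. The final clustering costs at most the initial value of $\Psi$, which is at most $\mathrm{OPT}+4\gamma H^2$. $\square$

*Proof of part 2.* Braverman et al. [2017] prove the following under ETH, for some $\varepsilon_0>0$. It takes time $n^{\tilde\Omega(\log n)}$ to distinguish graphs with a $q$-clique from graphs in which every $q$-vertex subgraph has edge density at most $1-\varepsilon_0$.

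Give edges distance $1$ and non-edges distance $2$. Take $\mathbf A=\mathrm{diag}(1,0)$, and prescribe $|C_1|=q$. The optimum is $q(q-1)$ in the first case and at least $(1+\varepsilon_0)q(q-1)$ in the second. $\square$

### E.2 Quadratic Assignment

We use the following rounding theorem.

**Theorem E.2** [Chekuri et al., 2011]. *For every $\gamma\in(0,1/2)$ there are a constant $\kappa>0$ and a randomized polynomial-time algorithm with the following guarantee. Given a point $z$ of a matching polytope, it returns a matching $R$ with $\mathbb E[\mathbb 1_R]=(1-\gamma)z$. For every linear function $a$ with coefficients in $[0,1]$ and every $\xi\in[0,1]$:*

* *if $\mu\ge\mathbb E\,a(R)$, then $\Pr[a(R)\ge(1+\xi)\mu]\le e^{-\kappa\mu\xi^2}$;*
* *if $\mu\le\mathbb E\,a(R)$, then $\Pr[a(R)\le(1-\xi)\mu]\le e^{-\kappa\mu\xi^2}$.*

*Proof of part 3.* Set the diagonal of $w$ to zero, which keeps the local rank bounded. The cost function $c((u,i),(v,j))=w_{uv}A_{ij}$ is tame by Theorems 3.2 and 4.2. Corollary 4.4, applied to perfect matchings, gives the constant-factor approximation. We now give the QPTAS.

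*Reducing the entries.* Suppose that $w$ and $\mathbf A$ are metrics, and scale both to diameter $1$. Fix a bijection and use it to view both as metrics on $V$. Take at most four points that include a diametral pair for each metric.

On these points, the graph of pairs with $w<1/3$ is disconnected, so its complement is connected. A path of at most three edges in the complement joins the diametral pair of $\mathbf A$. One of its edges has length at least $1/3$ in both metrics. Hence $\mathrm{OPT}\ge1/9$.

Rounding all distances up to multiples of $\varepsilon/n^2$ preserves the triangle inequality and changes every cost by $O(\varepsilon)\,\mathrm{OPT}$. We may thus assume in all cases that the entries are polynomially bounded integers.

*Blocks.* The majorant $h$ has the form (2) for a set $M$ of constant size. The *type* of a point $u$ is the vector $(\lfloor\log_2w_{uv}\rfloor)_{(v,j)\in M}$, where $\log 0=-\infty$. The type of a location $i$ is $(\lfloor\log_2A_{ij}\rfloor)_{(v,j)\in M}$. A *block* is the set of pairs $(u,i)$ with a given point type and a given location type.

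There are $(\log n)^{O(1)}$ blocks, and $h$ varies by a factor of at most $4$ on each. Replace $h$ by its maximum on each block. Guess $n_B=|S^*\cap B|$ for every block $B$. This determines $H=h(S^*)$.

Let $\ell$ be $\log n$ times a sufficiently large constant depending on $\gamma$. Call $B$ *small* if $n_B\le\ell$, and *large* otherwise. Guess the part $S_0$ of $S^*$ that lies in small blocks. There are quasi-polynomially many guesses in total. Every element of a large block has $h\le H/\ell$.

Apply Lemma E.1 to the polytope of doubly stochastic matrices that have block sums $n_B$ and agree with $S_0$ on the small blocks. Write the result as $z=\mathbb 1_{S_0}+z'$.

*Rounding.* Round $z'$ to a matching $R$ by Theorem E.2. With probability at least $1/2$, the following hold for all large blocks $B$ and all $x\in X$:

$$(1-2\gamma)n_B\le|R\cap B|\le n_B,$$

$$(C\mathbb 1_R)_x\le(Cz')_x+\gamma Hh(x),\qquad\langle Cz,\mathbb 1_R\rangle\le\langle Cz,z'\rangle+\gamma H^2.$$

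For the first line, use $\xi=\gamma$ and $n_B>\ell$. For the second line, multiply the two linear functions by $\ell/(Hh(x))$ and by $\ell/H^2$, respectively. On the support of $z'$, the coefficient of $y$ is then at most $\ell h(y)/H\le1$, so the means are at most $\ell$. Take $\xi=\gamma/4$, and take $\mu$ to be the mean plus $\gamma\ell/2$. An excess of $\gamma\ell$ then has probability at most $e^{-\kappa\gamma^3\ell/32}$. A union bound proves the claim.

The set $R'=R\cup S_0$ is a matching with $h(R')\le H$, and

$$\mathrm{cost}(R')\le\langle Cz,\mathbb 1_{R'}\rangle+\gamma H^2\le Q(z)+2\gamma H^2\le\mathrm{OPT}+4\gamma H^2.$$

*Completion.* Each block has a deficit $n_B-|R'\cap B|$ between $0$ and $2\gamma n_B$. The number of unmatched points of a type equals the total deficit of its blocks, and the same is true for locations. We can therefore complete $R'$ to a bijection with exactly $n_B$ pairs in each block.

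The new pairs have total $h$-weight at most $2\gamma H$, and the whole bijection has weight $H$. So they add at most $4\gamma H^2$ to the cost, and the final cost is at most $\mathrm{OPT}+8\gamma H^2$. $\square$
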